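# Censored Linear Dynamics: Spectral-Norm Recovery from Short Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the system $x_{t+1}=A_*x_t+w_t$ in $\mathbb R^d$ when the state is recorded only if it lies in a set $\mathcal S_t$. The sets are arbitrary, may adapt to the past, and are given by membership oracles. Plevrakis (2021) gave an efficient algorithm for this problem. It needs at least $d^2$ steps, and its guarantee is in Frobenius norm. The spectral-norm rate was left open.

We give a polynomial-time algorithm with Gramian-weighted spectral error $\widetilde O(\sqrt{d/T})$ as soon as $T\ge\widetilde O(d\tau)$, where $\tau$ is the mixing time. The rate and the trajectory length are both optimal up to logarithmic factors, even without censoring. Besides stability, we assume only that a constant fraction of the consecutive pairs of states is observed.

The algorithm, *Backward SGD with Deflated Variance*, reads the trajectory from the end. It simulates the censoring with a Gaussian whose variance is reduced by that of its own prediction error. A dimension-free martingale lemma shows that this recovers the censoring bias, even when the prediction error is large.

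## 1 Introduction

Consider learning the matrix $A_*$ from one trajectory of
$$x_{t+1}=A_*x_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).$$
Sensors have limited range and cameras have limited views, so the learner often sees $x_t$ only when it falls in an *observable set* $\mathcal S_t$. This is called *censoring*. For autoregressions it has been studied at least since Zeger and Brookmeyer (1986). The noise in the surviving transitions is not centered, so least squares is in general inconsistent.

Plevrakis (2021) gave the first efficient algorithm for arbitrary sets, and to our knowledge its guarantee has not been improved. It assumes that $A_*$ is stable and diagonalizable and that a constant fraction of the states is observed. It also assumes that, with at most $L$ exceptions, an observed state has constant probability of being followed by another. We need less (details are in Section 3):

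**Assumption 1:** The spectral radius $\rho(A_*)$ is below one.

**Assumption 2:** For a constant fraction of the times $t$, both $x_t$ and $x_{t+1}$ are observed.

The table compares the results, without logarithmic factors and with errors weighted by the controllability Gramian. For diagonalizable systems, $\tau=\widetilde O(1/(1-\rho(A_*)))$.

| | Trajectory length | Spectral error | Frobenius error |
|---|---|---|---|
| Plevrakis (2021) | $d^2+\frac{d}{1-\rho(A_*)}+dL$ | $\sqrt{(d^2+dL)/T}$ | $\sqrt{(d^2+dL)/T}$ |
| Theorem 1 | $d\tau$ | $\sqrt{d/T}$ | $\sqrt{d^2/T}$ |

For a rapidly mixing system, the number of steps needed for spectral error $\epsilon$ drops from $\widetilde O(d^2/\epsilon^2)$ to $\widetilde O(d/\epsilon^2)$. This answers the question posed after Theorem 1 of Plevrakis (2021).

**Learning Linear Dynamics.** Without censoring, least squares has spectral error $\widetilde O(\sqrt{d/T})$ (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Jain et al. (2021) obtained spectral bounds for stochastic gradient descent (SGD) by replaying buffers of data in reverse order, which makes the noise terms unbiased. We borrow this reversal and find a second use for it.

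**Censored/Truncated Statistics.** Daskalakis et al. (2018, 2019) optimize the truncated likelihood by sampling from the fitted Gaussian and querying the oracle. This requires the fitted Gaussian to hit the set reasonably often. When $T\ll d^2$, even an optimal estimate need not have that property.

### Our Contributions

**Our algorithm.** We process the data backwards, so the prediction of $x_{t+1}$ is built from later transitions. Its error is mostly noise that arrived after $\mathcal S_{t+1}$ was chosen. We keep track of the variance $\ell_t$ of this noise, and sample around the prediction with variance $1-\ell_t$. The prediction error supplies the missing variance. Deflation of this kind underlies the unbiased estimator of a normal probability of Kolmogorov (1950), and a related idea appears in sample amplification (Axelrod et al., 2020).

**Analysis framework.** We split the error into two matrices. The first is a martingale, with small spectral norm but possibly large Frobenius norm. The second contains all nonlinear effects, and we show that even its Frobenius norm is $\widetilde O(\sqrt{d/T})$.

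**Technical contributions and insights.** The prediction error is not Gaussian. It is a sum of truncated Gaussians, with adaptive weights and adaptive truncation sets. Lemma 5.3 shows that deflation works anyway, for every measurable set and with no dependence on the dimension.

### 1.1 Further Related Work

**Truncation with Independent Data.** Recent work treats unknown truncation sets, for regression (Kouridakis et al., 2026) and for Gaussians restricted to a halfspace (Liu et al., 2026).

**Incomplete Dynamical Data.** Zhang and Guo (2022) study scalar saturated outputs with adapted regressors. Ruwanpathirana et al. (2026) study linear systems whose coordinates are erased independently of the state. Neither model covers censoring by general sets.

## 2 Notation

We write $\|x\|$ for the Euclidean norm, and $\|A\|_2$, $\|A\|_F$ for the spectral and Frobenius norms. The mass of $S$ under $\mathcal N(\mu,I)$ is $\mathcal N(\mu,I;S)$, and $\mathcal N(\mu,I,S)$ is this Gaussian conditioned on $S$. The letter $g$ denotes a standard Gaussian vector. A random set is $\mathcal F$-measurable if its indicator is $\mathcal F\otimes\text{Borel}$-measurable.

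The absolute constants $C,c>0$ may change between lines, while numbered constants are fixed. Arithmetic operations, Gaussian draws and oracle calls have unit cost. We freely use Gaussian concentration, the equivalent definitions of subgaussianity, and $\epsilon$-nets of the unit sphere of $\mathbb R^d$ of size $(1+2/\epsilon)^d$ (Vershynin, 2018).

## 3 Censored Linear Dynamics: Model, and Main Results

Let $x_0=0$, and consider the trajectory $x_1,\dots,x_{T+1}$. The learner receives a membership oracle for each $\mathcal S_t$, and sees $x_t$ exactly when $x_t\in\mathcal S_t$.

Each set is chosen before the noise that it censors. Formally, there is a filtration $(\mathcal G_t)$ such that $x_t$ and $\mathcal S_{t+1}$ are $\mathcal G_t$-measurable and $w_t$ is independent of $\mathcal G_t$. This is the form in which the independence hypothesis of Plevrakis (2021) is used in that paper's proofs. The sets may depend on $A_*$ and on all earlier states, hidden or not.

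**Assumption 1.** $\rho(A_*)<1$.

Define the Gramians and the mixing time by
$$\Gamma_k=\sum_{s=0}^{k-1}A_*^s(A_*^s)^\top,\qquad \Gamma=\lim_{k\to\infty}\Gamma_k,\qquad \tau=\min\{k:\Gamma_k\succeq\Gamma/2\}.$$
Let $\mathcal P=\{t\in[T]:x_t\in\mathcal S_t,\ x_{t+1}\in\mathcal S_{t+1}\}$.

**Assumption 2.** For a known $\beta\in(0,1]$, we have $|\mathcal P|\ge\beta T$ with probability at least $1-\delta'$.

**Theorem 1.** *There are absolute constants $C_0,C$ such that the following holds. Let $\delta\in(0,1/2)$ and $\Lambda=4\log(T/\delta)+C_0$. Under Assumptions 1 and 2, if*
$$T\ge C\Lambda^7\beta^{-10}\,d\tau,$$
*then Algorithm 3 runs in time $\mathrm{poly}(T/\delta)$, and with probability at least $1-\delta-\delta'$ its output satisfies*
$$\big\|(\widehat A-A_*)\Gamma^{1/2}\big\|_2\le C\Lambda^7\beta^{-14}\sqrt{\frac dT}.$$

The algorithm does not need to know $\tau$ or a bound on $A_*$. We have not optimized the exponents.

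**Remark 3.1.** Theorem 1 implies the guarantee in the main theorem of Plevrakis (2021). Let $\alpha',\beta'$ be that paper's survival and observation parameters. Its Proposition 3.1 gives our Assumption 2 with $\beta=\alpha'\beta'/2$ and $\delta'=o(1)$, and the proof needs only $L\le\beta'T/4$. If $A_*=UDU^{-1}$ with $D$ diagonal and $\rho=\rho(A_*)$, then
$$\|\Gamma-\Gamma_k\|_2\le\mathrm{cond}(U)^2\rho^{2k}/(1-\rho^2).$$
Since $\Gamma\succeq I$, this gives $\tau=O\big(\frac1{1-\rho}\log\frac{2\,\mathrm{cond}(U)}{1-\rho}\big)$. Finally, $\Gamma_T\preceq\Gamma$ and $\|\cdot\|_F\le\sqrt d\,\|\cdot\|_2$.

**Example 3.1.** Removing $L$ matters already for $d=1$. Let $x_{t+1}=-x_t/2+w_t$ and $\mathcal S_t=[0,\infty)$. A large positive state is rarely followed by an observed one. Hence $L=\Omega(T)$ for every constant survival threshold, and the earlier bound does not tend to zero. On the other hand, $|\mathcal P|/T$ converges to the orthant probability $1/6$, so Theorem 1 gives error $\widetilde O(T^{-1/2})$.

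The next result is proved in Appendix D. Lower bounds of order $\sqrt{d/T}$ are known (Simchowitz et al., 2018). The second term is the one that concerns the trajectory length.

**Theorem 2.** *Let $T\ge d\ge2$ and $\tau_0\ge3$ be integers, and suppose nothing is censored. For every estimator there is a stable $A_*$ with $\tau\le\tau_0$ such that, with probability at least $1/2$,*
$$\big\|(\widehat A-A_*)\Gamma^{1/2}\big\|_2\ge c\min\Big\{1,\ \sqrt{\frac dT}+\frac{d\sqrt{\tau_0}}T\Big\}.$$

Thus a guarantee of the form $F\sqrt{d/T}<c$ forces $T\ge c^2d\tau_0/F^2$. For constant $\beta$, both bounds in Theorem 1 are optimal up to logarithmic factors.

## 4 Truncated Time Series with Vector Responses

We first work in the time-series model of Plevrakis (2021). There is a filtration $(\mathcal F_t)$ and an unknown $A_*\in\mathbb R^{n\times d}$. The covariate $x_t\in\mathbb R^d$, the set $S_t\subseteq\mathbb R^n$ and the bit $o_t$ are $\mathcal F_t$-measurable. The response $y_t$ is $\mathcal F_{t+1}$-measurable. When $o_t=1$, the learner receives $x_t$, $y_t$ and an oracle for $S_t$, and
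$$y_t\mid\mathcal F_t\sim\mathcal N(A_*x_t,I,S_t).$$
Write $p_t=\mathcal N(A_*x_t,I;S_t)$. In Sections 4 and 5, $T=Km$, and $[T]$ is divided into $K$ consecutive blocks of length $m$.

**Definition 4.1.** Fix $\Lambda,R,M,K_0>0$ and $\alpha,\lambda\in(0,1]$. The design is *regular* if:

- (a) $\|x_t\|\le R$ and $p_t\ge e^{-\Lambda/2}$ whenever $o_t=1$;
- (b) every block $\mathcal I$ satisfies $\sum_{t\in\mathcal I}o_tx_tx_t^\top\preceq MI$;
- (c) at least $K_0$ blocks are *excited*, meaning that $\sum_{t\in\mathcal I:\,p_t\ge\alpha}o_tx_tx_t^\top\succeq\lambda MI$.

**Theorem 3.** *Let $\Lambda\ge4\log T+C_0$ and $C_0\Lambda^2R^2\le M\le mR^2$. Outside an event of probability $3Te^{-\Lambda}$, if the design is regular, then the output of Algorithm 1 satisfies*
$$\|\widehat A-A_*\|_2\le C\sqrt{\frac{n+d}M}+\frac{CKR\sqrt m}M+\exp\Big(-\frac{c\,\alpha^2\lambda K_0}{\Lambda^3}\Big)\|A_{\rm init}-A_*\|_F.$$

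In our application $K$ is polylogarithmic, $M\approx m\approx T$ and $R^2\approx d$.

### 4.1 Limitations of Existing Techniques

This subsection and the next are motivation only. A likelihood gradient at $A$ requires the mean of $\mathcal N(Ax_t,I,S_t)$. Even without censoring, the prediction error $\Delta=(A-A_*)x_t$ has norm about $d/\sqrt T$, which is large when $T\ll d^2$. Two kinds of sets then cause trouble.

1. A ball of radius $\sqrt d$ around $A_*x_t$ has true mass about $1/2$. It has little mass under $\mathcal N(Ax_t,I)$ once $\|\Delta\|^2\gg\sqrt d$.
2. If $A$ is a function of the past, $S_t$ may be the halfspace $\{y:\langle y-A_*x_t,\Delta\rangle\le0\}$. Its fitted mass is at most $e^{-\|\Delta\|^2/2}$.

Plevrakis (2021) switches to a least-squares gradient in such cases. That ensures progress in Frobenius norm, but it does not estimate the censoring bias of the step. Such biases can be of constant size, and they can align across steps.

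### 4.2 Our Approach

Suppose $\Delta\sim\mathcal N(0,\ell I)$ were independent of $S_t$. Then $Ax_t+\sqrt{1-\ell}\,g$ would have exactly the law $\mathcal N(A_*x_t,I)$, however large $\|\Delta\|$ is. Deflating the variance therefore handles the ball. Running backwards prevents the set from anticipating $\Delta$, which handles the halfspace.

In place of the switch, we let the set leak slightly. For $v\in(0,1]$, define
$$h_S=\max\{\mathbf 1_S,e^{-\Lambda}\},\qquad f_S(\mu,v)=\mathbb E\,h_S(\mu+\sqrt v\,g),\qquad\psi_S=\log f_S,$$
$$\nu_S(\mu,v)=\mu+\sqrt v\,\frac{\mathbb E[h_S(\mu+\sqrt v\,g)\,g]}{f_S(\mu,v)}=\mu+v\nabla\psi_S(\mu,v).\tag{1}$$
Gradients are taken in $\mu$. The *leaky mean* $\nu_S$ is close to the truncated mean when $S$ has noticeable mass, and close to $\mu$ when $S$ is very far away.

### 4.3 Backward SGD with Deflated Variance

> **Algorithm 1: Backward SGD with Deflated Variance**
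>
> **Input:** the data, $A_{\rm init},R,M,\Lambda$.
>
> 1. Set $\eta=1/(\Lambda^2M)$, $A_T=A_{\rm init}$ and $W_T=0\in\mathbb R^{d\times d}$.
> 2. For $t=T,\dots,1$: if $o_t=0$ or $\|x_t\|>R$, set $(A_{t-1},W_{t-1})=(A_t,W_t)$. Otherwise:
>    - $v_t=1-x_t^\top W_tx_t$;
>    - $\widehat\nu_t=\text{LeakyMean}(A_tx_t,v_t,S_t)$;
>    - $A_{t-1}=A_t-\eta(\widehat\nu_t-y_t)x_t^\top$;
>    - $W_{t-1}=Q_tW_tQ_t+\eta^2x_tx_t^\top$, where $Q_t=I-\eta x_tx_t^\top$.
> 3. Return $\widehat A=A_0$.

> **Algorithm 2: LeakyMean$(\mu,v,S)$**
>
> 1. Draw $k=\lceil ne^{4\Lambda}\rceil$ fresh standard Gaussians $g_1,\dots,g_k$.
> 2. Compute $h_j=h_S(\mu+\sqrt v\,g_j)$ using the oracle.
> 3. Return $\mu+\sqrt v\,\sum_jh_jg_j/\sum_jh_j$.

## 5 Proof of Theorem 3

The unnumbered constants in this section do not depend on $C_0$, which is chosen sufficiently large.

Replace $o_t$ by $o_t\mathbf 1\{\|x_t\|\le R,\ p_t\ge e^{-\Lambda/2}\}$. This is still $\mathcal F_t$-measurable, so we get another instance of the model. The two instances coincide when the design is regular. We may therefore assume that (a) always holds. We also set $x_t=0$ when $o_t=0$. Let
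$$\ell=\eta R^2,\qquad\text{so that}\qquad \frac{e^{-\Lambda}}{\Lambda^2}\le\ell\le\frac1{C_0\Lambda^4}.\tag{2}$$

Call a random vector *$\Lambda$-tilted* if its density relative to $\mathcal N(0,I)$ is at most $e^\Lambda$. The following elementary facts are proved in Appendix A.

**Claim 5.1.** *If $w$ is $\Lambda$-tilted with mean $\zeta$, then:*

1. *$\|\zeta\|\le\sqrt{2\Lambda}$;*
2. *$\mathbb Ee^{\langle a,w-\zeta\rangle}\le e^{C_1\Lambda\|a\|^2/2}$ for all $a$, and so $\mathrm{Cov}(w)\preceq C_1\Lambda I$;*
3. *$\mathbb P[w-\zeta\in D]\le e^{2\Lambda}\,\mathbb P[g\in D]^{1/2}$ for every Borel set $D$.*

**Claim 5.2.** *With probability at least $1-e^{-\Lambda}$, LeakyMean$(\mu,v,S)$ is within $e^{-\Lambda/2}$ of $\nu_S(\mu,v)$.*

### The Decomposition

For an observed step, write $y_t=\mu_t^*+\zeta_t+\xi_t$, where $\mu_t^*=A_*x_t$ and $\zeta_t=\mathbb E[y_t-\mu_t^*\mid\mathcal F_t]$ is the censoring bias. Given $\mathcal F_t$, the vector $\zeta_t+\xi_t$ is $\Lambda$-tilted. Set $\xi_t=0$ at the other steps. Define
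$$N_T=0,\qquad N_{t-1}=N_tQ_t+\eta\,\xi_tx_t^\top,\qquad B_t=A_t-A_*-N_t.$$
Let $\bar\mu_t=\mu_t^*+N_tx_t$ and $\Delta_t=B_tx_t$, so that $A_tx_t=\bar\mu_t+\Delta_t$. At observed steps put
$$b_t=\nu_{S_t}(\bar\mu_t+\Delta_t,v_t)-\nu_{S_t}(\bar\mu_t,v_t),$$
$$e_t=\big[v_t\nabla\psi_{S_t}(\bar\mu_t,v_t)-\zeta_t\big]+\big[\widehat\nu_t-\nu_{S_t}(A_tx_t,v_t)\big],$$
and let $b_t=e_t=0$ otherwise. By (1), $\widehat\nu_t-y_t=N_tx_t-\xi_t+b_t+e_t$. Hence
$$B_T=A_{\rm init}-A_*,\qquad B_{t-1}=B_t-\eta(b_t+e_t)x_t^\top.\tag{3}$$
We bound $N_0$, $e_t$ and $B_0$, in this order.

### Bound on $N_0$

Fix $t$ and an $\mathcal F_{t+1}$-measurable vector $u$. Set $u_{t+1}=u$, and for $s>t$ let $c_s=\eta x_s^\top u_s$ and $u_{s+1}=Q_su_s=u_s-c_sx_s$. Unrolling the recursions for $N_t$ and $W_t$ gives
$$N_tu=\sum_{s>t}c_s\xi_s,\qquad u^\top W_tu=\sum_{s>t}c_s^2\le\eta\|u\|^2.\tag{4}$$
The inequality follows by telescoping
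$$\|u_{s+1}\|^2=\|u_s\|^2-2c_s^2/\eta+c_s^2\|x_s\|^2\le\|u_s\|^2-c_s^2/\eta.$$
In particular, $v_t\in[1-\ell,1]$. Because the pass is backward, $c_s$ is $\mathcal F_s$-measurable, so the first sum in (4) is a martingale in forward time.

For fixed unit vectors $u,u'$, Claim 5.1(2) and (4) show that $\langle u',N_0u\rangle$ is subgaussian with variance proxy $C_1\Lambda\eta$. A union bound over two $1/4$-nets gives, with probability at least $1-e^{-\Lambda}$,
$$\|N_0\|_2\le C\sqrt{\Lambda\eta(n+d+\Lambda)}\le C\sqrt{(n+d)/M}.\tag{5}$$

### Bound on $e_t$

Let $\Xi_S=(\psi_S,\nabla\psi_S)\in\mathbb R^{1+n}$. The following lemma is the key step. Its bound does not involve $n$, although the displacement $\sum c_s\xi_s$ can have norm about $\sqrt{\ell n}$.

**Lemma 5.3 (Deflation).** *Let $(\mathcal H_s)$ be a filtration, and let $S$ and $\mu$ be $\mathcal H_1$-measurable. For $s\le T$, let $c_s\in\mathbb R$ be $\mathcal H_s$-measurable and $\xi_s\in\mathbb R^n$ be $\mathcal H_{s+1}$-measurable. Suppose that, given $\mathcal H_s$ and on $\{c_s\ne0\}$, $\xi_s$ is a $\Lambda$-tilted vector minus its mean. Suppose also that $\sum c_s^2\le\ell$ almost surely, for a deterministic $0<\ell\le(C_2\Lambda)^{-2}$. Then, with probability at least $1-(2T+1)e^{-2\Lambda}$,*
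$$\Big\|\Xi_S\Big(\mu+\sum_sc_s\xi_s,\ 1-\sum_sc_s^2\Big)-\Xi_S(\mu,1)\Big\|\le C\Lambda^2\sqrt\ell.$$

We first treat a single Gaussian step. Here $C_2$ is a large absolute constant.

**Claim 5.4.** *For every $S$, $\mu$ and $v\in[1/2,1]$, there is a matrix $J$, depending measurably on them, such that $\|J\|_F\le C\Lambda$ and, for all $|\epsilon|\le(C_2\Lambda)^{-1}$,*
$$\mathbb P\Big[\big\|\Xi_S(\mu+\epsilon g,v-\epsilon^2)-\Xi_S(\mu,v)-\epsilon Jg\big\|>C\epsilon^2\Lambda^{5/2}\Big]\le4e^{-8\Lambda}.$$

*Proof.* All $L^r$ norms are with respect to $\mathcal N(0,I)$. We use three standard facts about the expansion $\varphi=\sum_k\varphi_k$ into homogeneous Hermite components (O'Donnell, 2014, Chapters 9 and 11):

- $\mathbb E\,\varphi(\theta z+\sqrt{1-\theta^2}\,g)=\sum_k\theta^k\varphi_k(z)$ for $|\theta|<1$.
- $\|\nabla\varphi_k\|_{L^2}=\sqrt k\,\|\varphi_k\|_{L^2}$. In particular, the series above can be differentiated termwise in $L^2$.
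- A polynomial $P$ of degree $k$ satisfies $\|P\|_{L^r}\le r^{k/2}\|P\|_{L^2}$ for $r\ge2$. By Minkowski's inequality in $L^{r/2}$, this extends to vector-valued $P$.

Assume $\epsilon\ne0$. Take $r=8\Lambda$, $\theta=\epsilon/\sqrt v$ and $\varphi(z)=h_S(\mu+\sqrt v\,z)/f_S(\mu,v)$. By the choice of $C_2$, $|\theta|r$ is smaller than any prescribed constant.

We have $0\le\varphi\le e^\Lambda$ and $\mathbb E\varphi(g)=1$, so $\|\varphi\|_{L^{r/(r-1)}}\le e^{\Lambda/r}\le2$. As in the usual proof of the level-$k$ inequality, Hölder's inequality gives
$$\|\varphi_k\|_{L^2}^2=\mathbb E[\varphi\varphi_k]\le2r^{k/2}\|\varphi_k\|_{L^2}.$$
Therefore
$$\|\varphi_k\|_{L^2}\le2r^{k/2},\qquad\|\varphi_k\|_{L^r}\le2r^k,\qquad\|\nabla\varphi_k\|_{L^r}\le2\sqrt k\,r^{k-1/2}.\tag{6}$$
We have $\varphi_1(z)=a^\top z$ and $\nabla\varphi_2(z)=Hz$, where $a=\mathbb E[\varphi(g)g]$ and $H=\mathbb E[\varphi(g)(gg^\top-I)]$. By (6), $\|a\|\le2\sqrt r$ and $\|H\|_F\le3r$.

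Let $\Phi(z)=f_S(\mu+\epsilon z,v-\epsilon^2)/f_S(\mu,v)=\sum_k\theta^k\varphi_k(z)$, and let $\Psi=\nabla\Phi/\theta$. Write
$$\Phi=1+\theta a^\top z+E_1,\qquad\Psi=a+\theta Hz+E_2.$$
Summing (6) gives $\|E_1\|_{L^r}\le C\theta^2r^2$ and $\|E_2\|_{L^r}\le C\theta^2r^{5/2}$. By Markov's inequality for $r$-th moments, outside a set of Gaussian measure $4e^{-r}$,
$$|a^\top z|\le Cr,\quad\|Hz\|\le Cr^{3/2},\quad|E_1|\le C\theta^2r^2,\quad\|E_2\|\le C\theta^2r^{5/2}.$$
For such $z$ we have $|\Phi-1|\le C|\theta|r\le1/2$, and so $|\log\Phi-\theta a^\top z|\le C\theta^2r^2$. Moreover, with $H'=H-aa^\top$,
$$\Psi-\Phi\cdot(a+\theta H'z)=E_2-E_1a-\theta(\Phi-1)H'z.$$
Each term on the right has norm at most $C\theta^2r^{5/2}$. Hence $\|\Psi/\Phi-a-\theta H'z\|\le C\theta^2r^{5/2}$. Finally, since $\nabla\psi_S(\mu,v)=a/\sqrt v$,
$$\Xi_S(\mu+\epsilon z,v-\epsilon^2)-\Xi_S(\mu,v)=\Big(\log\Phi,\ \frac{\Psi/\Phi-a}{\sqrt v}\Big).$$
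The claim follows by letting $J$ be the row $a^\top/\sqrt v$ stacked on $H'/v$. ∎

*Proof of Lemma 5.3.* We telescope along the points $\big(\mu+\sum_{j<s}c_j\xi_j,\ 1-\sum_{j<s}c_j^2\big)$. Let $J_s$ be the matrix of Claim 5.4 at the $s$-th point. It is $\mathcal H_s$-measurable.

Condition on $\mathcal H_s$ and combine Claim 5.4 with Claim 5.1(3). Except with probability $2e^{-2\Lambda}$, the $s$-th increment of $\Xi_S$ is within $Cc_s^2\Lambda^{5/2}$ of $c_sJ_s\xi_s$. These errors add up to at most $C\ell\Lambda^{5/2}\le C\Lambda^2\sqrt\ell$.

It remains to bound $Z=\sum c_sJ_s\xi_s$. We use the method of mixtures (see Abbasi-Yadkori et al., 2011). Let $V=C_1\Lambda\sum c_s^2J_sJ_s^\top$, so that $\mathrm{tr}\,V\le\sigma^2:=C\Lambda^3\ell$. Iterating Claim 5.1(2) gives $\mathbb E\exp(\langle a,Z\rangle-a^\top Va/2)\le1$ for every fixed $a$. Averaging over $a\sim\mathcal N(0,\sigma^{-2}I)$,
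$$\mathbb E\Big[\det(I+V/\sigma^2)^{-1/2}\exp\big(\tfrac12Z^\top(\sigma^2I+V)^{-1}Z\big)\Big]\le1.$$
The determinant is at most $e$, and $V\preceq\sigma^2I$. Thus $\mathbb E\exp(\|Z\|^2/(4\sigma^2))\le\sqrt e$. So $\|Z\|\le C\sigma\sqrt\Lambda=C\Lambda^2\sqrt\ell$, except with probability $e^{-2\Lambda}$. ∎

For each $t$, apply the lemma to $S_t$, $\mu_t^*$ and the sum (4) with $u=x_t$. This is allowed because the sum involves only times $s>t$. Using also Claim 5.2, outside an event of probability $2Te^{-\Lambda}$, all calls to LeakyMean are accurate and all observed steps satisfy
$$\|\Xi_{S_t}(\bar\mu_t,v_t)-\Xi_{S_t}(\mu_t^*,1)\|\le C\Lambda^2\sqrt\ell\le1.\tag{7}$$
We work outside this event from now on.

We have $f_{S_t}(\mu_t^*,1)\ge p_t$, and a direct computation gives
$$\nabla\psi_{S_t}(\mu_t^*,1)=\big(1-e^{-\Lambda}/f_{S_t}(\mu_t^*,1)\big)\zeta_t.$$
This vector has norm at most $\sqrt{2\Lambda}$, and it is within $\sqrt{2\Lambda}\,e^{-\Lambda/2}$ of $\zeta_t$. Together with (7), $1-v_t\le\ell$ and (2), we obtain
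$$\|e_t\|\le C\Lambda^2\sqrt\ell,\qquad f_{S_t}(\bar\mu_t,v_t)\ge p_t/e.\tag{8}$$

### Bound on $B_0$

The rest of the argument is deterministic. We need a version of Lemma 5.2 of Plevrakis (2021) for the leaky mean, proved in Appendix B. Because of the leak, only one of the two points needs to have large mass.

**Lemma 5.5.** *Let $b=\nu_S(\mu+\Delta,v)-\nu_S(\mu,v)$. Then $\|b\|^2\le C_1\Lambda\langle b,\Delta\rangle$. If $f_S(\mu,v)\ge\alpha/e$, then also $\langle b,\Delta\rangle\ge\kappa\|\Delta\|^2$, where $\kappa=\alpha^2/(900\Lambda)$.*

Fix a block. Let $B$ and $B'$ be the values of $B_t$ before and after the algorithm processes it. Let $X$, $D$ and $G$ be the matrices with columns $x_t$, $\Delta_t$ and $b_t+e_t$, for $t$ in the block. Put
$$q=\sum_t\langle b_t,\Delta_t\rangle,\qquad\varepsilon^2=\sum_t\|e_t\|^2.$$
By Lemma 5.5, every term of $q$ is nonnegative, and $\|G\|_F^2\le2C_1\Lambda q+2\varepsilon^2$.

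**Movement within a block.** We use triangular truncation, as Oswald and Zhou (2015) do for the Kaczmarz method. By (3), $D=BX-\eta GU$, where $U_{st}=\langle x_s,x_t\rangle\mathbf 1\{s>t\}$.

Bisect the block recursively, and group the pairs $s>t$ by the level at which they are separated. Each level consists of submatrices of $X^\top X$ with disjoint rows and disjoint columns, so it has norm at most $M$. Hence $\|U\|_2\le\lceil\log_2m\rceil M\le\Lambda M$, and
$$\|D-BX\|_F^2\le\|G\|_F^2/\Lambda^2\le q+\varepsilon^2.\tag{9}$$

**Progress over a block.** Expanding the square in (3) and summing,
$$\|B'\|_F^2\le\|B\|_F^2-2\eta q+2\eta\varepsilon\|D\|_F+\eta\ell\|G\|_F^2.$$
By (2), $\ell\|G\|_F^2\le q/2+\varepsilon^2$. By (9),
$$2\varepsilon\|D\|_F\le2\varepsilon\sqrt M\|B\|_F+(q+\varepsilon^2)/2+2\varepsilon^2.$$
Since $\eta M\le1$, it follows that
$$\|B'\|_F^2\le\|B\|_F^2-\eta(q+\varepsilon^2/2)+2\sqrt\eta\,\varepsilon\|B\|_F+4\eta\varepsilon^2.\tag{10}$$
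If the block is excited, then (8), Lemma 5.5 and (9) give
$$\lambda M\|B\|_F^2\le\sum_{t:\,o_t=1,\,p_t\ge\alpha}\|Bx_t\|^2\le\frac{2q}\kappa+2(q+\varepsilon^2)\le\frac4\kappa\Big(q+\frac{\varepsilon^2}2\Big).$$
Let $\omega=\kappa\lambda/(4\Lambda^2)$ for an excited block, and $\omega=0$ otherwise. In both cases, $\eta(q+\varepsilon^2/2)\ge\omega\|B\|_F^2$. Since $\sqrt{1-\omega}\ge1/2$, inequality (10) implies
$$\|B'\|_F\le\sqrt{1-\omega}\,\|B\|_F+2\sqrt\eta\,\varepsilon.$$
By (8), $\sqrt\eta\,\varepsilon\le C\Lambda^2\eta R\sqrt m=CR\sqrt m/M$. Iterating over the blocks,
$$\|B_0\|_F\le\exp\Big(-\frac{\kappa\lambda K_0}{8\Lambda^2}\Big)\|A_{\rm init}-A_*\|_F+\frac{CKR\sqrt m}M.$$
Since $\widehat A-A_*=N_0+B_0$, this and (5) prove Theorem 3. ∎

## 6 The Preconditioner and Proof of Theorem 1

We return to linear dynamics. For a large constant $C_3$, set
$$K=\lceil C_3\Lambda^4\beta^{-9}\rceil,\qquad m=\lfloor T/K\rfloor,\qquad\lambda_0=10^{-5}\beta^3,\qquad\alpha=\beta/12.$$
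Divide $[Km]$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_K$ of length $m$. Call a block *dense* if it contains at least $\beta m/2$ elements of $\mathcal P$.

> **Algorithm 3: Backward SGD for censored linear dynamics**
>
> 1. Let $\mathcal I_j$ be the first dense block, and let $\Sigma=\frac1m\sum_{t\in\mathcal I_j\cap\mathcal P}x_tx_t^\top$. Return $0$ if there is no dense block or $\Sigma$ is singular.
> 2. Let $A_{\rm LS}$ minimize $\sum_{t\in\mathcal I_j\cap\mathcal P}\|x_{t+1}-Ax_t\|^2$.
> 3. Run Algorithm 1 on the later blocks, with covariates $\Sigma^{-1/2}x_t$, responses $x_{t+1}$, sets $\mathcal S_{t+1}$ and $o_t=\mathbf 1\{t\in\mathcal P\}$. Use $A_{\rm init}=A_{\rm LS}\Sigma^{1/2}$, $R^2=16d\Lambda/\lambda_0$ and $M=16m/\lambda_0$.
> 4. Return its output, multiplied on the right by $\Sigma^{-1/2}$.

The hypothesis on $T$ gives
$$m\ge C_4\Lambda^3d\tau/\beta,\tag{11}$$
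where $C_4$ is as large as we wish. Let $p_t=\mathcal N(A_*x_t,I;\mathcal S_{t+1})$. The next lemma is proved in Appendix C. Its third part is a variant of the all-subsets covariance bound of Plevrakis (2021), which extends the small-ball method of Simchowitz et al. (2018).

**Lemma 6.1.** *With probability at least $1-6Te^{-\Lambda/2}$, all of the following hold.*

1. *For all $t\in[T]$, $\|\Gamma^{-1/2}x_t\|^2$ and $\|w_t\|^2$ are at most $16d\Lambda$.*
2. *Every block $\mathcal I$ satisfies $\sum_{t\in\mathcal I}x_tx_t^\top\preceq16m\Gamma$.*
3. *Every subset $\mathcal J$ of a block with $|\mathcal J|\ge\beta m/4$ satisfies $\sum_{t\in\mathcal J}x_tx_t^\top\succeq\lambda_0m\Gamma$.*
4. *Every $t\in\mathcal P$ has $p_t\ge e^{-\Lambda/2}$. Each block contains at most $\beta m/4$ times $t\in\mathcal P$ with $p_t<\alpha$.*

*Proof of Theorem 1.* Let $\mathcal F_t=\mathcal G_t\vee\sigma(o_t)\subseteq\mathcal G_{t+1}$. Given $\mathcal F_t$ and $o_t=1$, we have $x_{t+1}\sim\mathcal N(A_*x_t,I,\mathcal S_{t+1})$.

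For each $j$, the event that $\mathcal I_j$ is the first dense block is $\mathcal G_{jm+1}$-measurable, and so is $\Sigma$ on this event. Conditionally on $\mathcal G_{jm+1}$, Step 3 therefore receives an instance of the model of Section 4, with matrix $A_*\Sigma^{1/2}$. Since $M/R^2=m/(d\Lambda)$, inequality (11) verifies the conditions of Theorem 3.

Except with probability $\delta'+9Te^{-\Lambda/2}\le\delta'+\delta$, the conclusions of Theorem 3 and Lemma 6.1 hold and $|\mathcal P|\ge\beta T$. We work on this event.

The blocks contain at least $\beta T-K\ge\frac34\beta Km$ elements of $\mathcal P$. So at least $\beta K/4$ blocks are dense, and at least $K_0=\beta K/8$ of them come after $\mathcal I_j$. Parts 2 and 3 of Lemma 6.1 give
$$\lambda_0\Gamma\preceq\Sigma\preceq16\Gamma.$$
Conditions (a) and (b) of Definition 4.1 now follow from parts 1, 2 and 4. By parts 3 and 4, every dense block is excited, with $\lambda=\lambda_0^2/256$. So the design is regular.

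Least squares is an orthogonal projection, and hence
$$\|(A_{\rm LS}-A_*)\Sigma^{1/2}\|_F^2\le\frac1m\sum_{t\in\mathcal I_j}\|w_t\|^2\le16d\Lambda.$$
Since $\alpha^2\lambda K_0\ge c\beta^9K$, the exponential factor in Theorem 3 is at most $e^{-\Lambda}$ when $C_3$ is large. Using $\|\Sigma^{-1/2}\Gamma^{1/2}\|_2\le\lambda_0^{-1/2}$,
$$\|(\widehat A-A_*)\Gamma^{1/2}\|_2\le C\sqrt{\frac dm}+CK\sqrt{\frac{d\Lambda}m}+4e^{-\Lambda}\sqrt{\frac{d\Lambda}{\lambda_0}}\le CK^{3/2}\sqrt{\frac{d\Lambda}T}.$$
This is at most $C\Lambda^7\beta^{-14}\sqrt{d/T}$. The running time is polynomial because $d\le T$ and $e^{4\Lambda}=O((T/\delta)^{16})$. ∎

## 7 Conclusion and Future Work

For stable systems in which a constant fraction of the transitions is seen, adaptive censoring costs only logarithmic factors, in both the spectral rate and the trajectory length. Some questions remain.

- Can the logarithmic factors be removed, and what is the right dependence on $\beta$? The degree of our polynomial running time is also far from practical.
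- Can marginally stable systems be handled? Our proof needs different blocks to have comparable covariances.
- Our algorithm stores the trajectory and the oracles. Can a forward, streaming algorithm achieve the same guarantee?

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. ICML, 2020.
- C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS, 2018.
- C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Computationally and statistically efficient truncated regression. COLT, 2019.
- P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Streaming linear system identification with reverse experience replay. NeurIPS, 2021.
- A. N. Kolmogorov. Unbiased estimates. Izv. Akad. Nauk SSSR Ser. Mat., 1950.
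- A. Kouridakis, A. Mehrotra, A. Kalavasis, C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.
- H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- P. Oswald, W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl., 2015.
- O. Plevrakis. Learning from censored and dependent data: The case of linear dynamics. COLT, 2021. Numbering as in arXiv:2104.05087.
- A. K. Ruwanpathirana, H. Tyagi, S. G. W. Wang. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869, 2026.
- T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. ICML, 2019.
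- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. COLT, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. L. Zeger, R. Brookmeyer. Regression analysis with censored autocorrelated data. JASA, 1986.
- L. Zhang, L. Guo. Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation. arXiv:2207.02422, 2022.

## Appendix A: Technical Claims

*Proof of Claim 5.1.* By Jensen's inequality,
$$e^{\|\zeta\|^2}\le\mathbb Ee^{\langle\zeta,w\rangle}\le e^{\Lambda+\|\zeta\|^2/2},$$
which is part 1. For a unit vector $u$, Jensen's inequality also gives
$$\mathbb Ee^{\langle u,w\rangle^2/(4\Lambda)}\le\big(e^\Lambda\,\mathbb Ee^{\langle u,g\rangle^2/4}\big)^{1/\Lambda}\le e\sqrt2.$$
So $\langle u,w\rangle$ has subgaussian norm $O(\sqrt\Lambda)$, and centering gives part 2. For part 3, Cauchy–Schwarz gives
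$$\mathbb P[w-\zeta\in D]\le e^\Lambda\,\mathbb E\big[\mathbf 1_D(g)e^{-\langle\zeta,g\rangle-\|\zeta\|^2/2}\big]\le e^{\Lambda+\|\zeta\|^2/2}\,\mathbb P[g\in D]^{1/2},$$
and we apply part 1. ∎

*Proof of Claim 5.2.* Let $(f,a)$ be the mean of the vector $h_S(\mu+\sqrt v\,g)\cdot(1,g)$, and let $(\hat f,\hat a)$ be its empirical mean. Since $0\le h_S\le1$, this vector is $O(1)$-subgaussian in every direction. By a net argument, with probability at least $1-e^{-\Lambda}$,
$$\|(\hat f,\hat a)-(f,a)\|\le C\sqrt{(n+\Lambda)/k}\le C\sqrt\Lambda\,e^{-2\Lambda}.$$
Also $\hat f\ge e^{-\Lambda}$, and $\|a/f\|\le\sqrt{2\Lambda}$ by Claim 5.1(1). Therefore
$$\Big\|\frac{\hat a}{\hat f}-\frac af\Big\|\le\frac{\|\hat a-a\|+\|a/f\|\,|\hat f-f|}{\hat f}\le C\Lambda e^{-\Lambda}\le e^{-\Lambda/2}.\qquad∎$$

## Appendix B: Proof of Lemma 5.5

Let $w_\mu$ have density $z\mapsto h_S(\mu+\sqrt v\,z)/f_S(\mu,v)$ relative to $\mathcal N(0,I)$. It is $\Lambda$-tilted, and $\nu_S(\mu,v)=\mu+\sqrt v\,\mathbb Ew_\mu$. Differentiating under the integral shows that the Jacobian of $\nu_S(\cdot,v)$ is $\mathrm{Cov}(w_\mu)$. Integrating along the segment, $b=H\Delta$ for a symmetric $H$ with $0\preceq H\preceq C_1\Lambda I$. This proves the first assertion.

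For the second, write $\Delta=s\sqrt v\,u$ with $\|u\|=1$ and $s\ge0$. Let $\mu(s)=\mu+s\sqrt v\,u$ and
$$F(s)=\langle u,\nu_S(\mu(s),v)-\nu_S(\mu,v)\rangle/\sqrt v.$$
We must show that $F(s)\ge\kappa s$. We have $F(0)=0$ and $F'(s)=\mathrm{Var}\langle u,w_{\mu(s)}\rangle\ge0$.

**Case 1: $s\ge4\sqrt{2\Lambda}$.** By Claim 5.1(1), $F(s)\ge s-2\sqrt{2\Lambda}\ge s/2$.

**Case 2: $s<4\sqrt{2\Lambda}$.** Let $s_0=1/\sqrt{2\Lambda}$. The derivative of $\log f_S(\mu(s),v)$ is $\langle u,\mathbb Ew_{\mu(s)}\rangle\ge-\sqrt{2\Lambda}$. So on $[0,s_0]$ we have $f_S(\mu(s),v)\ge\alpha/e^2$, and the Lebesgue density of $\langle u,w_{\mu(s)}\rangle$ is at most $e^2/(\alpha\sqrt{2\pi})$.

A real random variable with density at most $D$ has variance at least $1/(12D^2)$. Hence $F'\ge\alpha^2/(2e^4)$ on $[0,s_0]$, and
$$F(s)\ge\frac{\alpha^2}{2e^4}\min\{s,s_0\}\ge\frac{\alpha^2s}{16e^4\Lambda}\ge\kappa s.\qquad∎$$

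## Appendix C: Proof of Lemma 6.1

Let $z_t=\Gamma^{-1/2}x_t$ and $\widetilde A=\Gamma^{-1/2}A_*\Gamma^{1/2}$. Then $\mathrm{Cov}(z_t)\preceq I$ and
$$\widetilde A^k(\widetilde A^k)^\top=I-\Gamma^{-1/2}\Gamma_k\Gamma^{-1/2}.$$
Hence $\|\widetilde A\|_2\le1$ and $\|\widetilde A^\tau\|_2\le2^{-1/2}$.

**Part 1.** By Gaussian concentration, each of $\|z_t\|$ and $\|w_t\|$ exceeds $\sqrt d+\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$.

**Part 2.** Fix a block $\mathcal I$ and a unit vector $u$. The $(s,t)$ entry of the covariance of the Gaussian vector $(\langle u,z_t\rangle)_{t\in\mathcal I}$ is at most $\|\widetilde A^{|t-s|}\|_2$ in absolute value. So this covariance has spectral norm at most $2\tau/(1-2^{-1/2})\le7\tau$.

The vector has expected norm at most $\sqrt m$. Its norm therefore exceeds $2\sqrt m$ with probability at most $e^{-m/(14\tau)}$. By (11) and a union bound over a $1/2$-net, $\sum_{\mathcal I}z_tz_t^\top\preceq16mI$, except with probability $e^{-\Lambda}$.

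**Part 3.** Fix $\mathcal I$ and $u$ again. Let $a=\beta/48$ and $Y_t=\mathbf 1\{t\ge\tau,\ |\langle u,z_t\rangle|\le a\}$. For $t\ge\tau$, given $x_0,\dots,x_{t-\tau}$, the variable $\langle u,z_t\rangle$ is Gaussian with variance at least $1/2$. So the conditional mean of $Y_t$ is at most $2a$, and that of $e^{Y_t}$ is at most $e^{4a}$.

Iterate this bound within each residue class modulo $\tau$, and apply Hölder's inequality across the classes. We get
$$\mathbb E\exp\Big(\frac1\tau\sum_{t\in\mathcal I}Y_t\Big)\le e^{4am/\tau},\qquad\text{so}\qquad\mathbb P\Big[\sum_{t\in\mathcal I}Y_t\ge5am\Big]\le e^{-am/\tau}.$$
By (11), $\tau\le am$. So, outside this event, at most $6am=\beta m/8$ times in $\mathcal I$ have $|\langle u,z_t\rangle|\le a$. Then every $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\ge\beta m/4$ satisfies
$$\Big(\sum_{t\in\mathcal J}\langle u,z_t\rangle^2\Big)^{1/2}\ge a\sqrt{\beta m/8}\ge\frac{\beta^{3/2}\sqrt m}{136}.$$
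Take a net of radius $\beta^{3/2}/1088$. It has at most $e^{Cd\Lambda}$ points, since $1/\beta\le T$. By (11), the last inequality holds on the whole net, except with probability $e^{-\Lambda}$. By part 2, its left side is $4\sqrt m$-Lipschitz in $u$. It is therefore at least $\beta^{3/2}\sqrt m/272\ge\sqrt{\lambda_0m}$ for every unit $u$.

**Part 4.** We have $\mathbb P[t\in\mathcal P\mid\mathcal G_t]\le p_t$. So the first assertion fails with probability at most $Te^{-\Lambda/2}$. For the same reason, the number $Y$ of times $t\in\mathcal I\cap\mathcal P$ with $p_t<\alpha$ satisfies $\mathbb Ee^Y\le e^{2\alpha m}$. Hence $Y\le3\alpha m=\beta m/4$, except with probability $e^{-\alpha m}\le e^{-\Lambda}$.

The total failure probability is at most $(2T+3K)e^{-\Lambda}+Te^{-\Lambda/2}\le6Te^{-\Lambda/2}$. ∎

## Appendix D: Proof of Theorem 2

Let $n=\lfloor d/2\rfloor$, $\sigma^2=\tau_0-1$ and $\rho=\sqrt{1-\sigma^{-2}}\ge1/\sqrt2$. For $\Theta\in\mathbb R^{(d-n)\times n}$, set
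$$A_*=\begin{pmatrix}\rho I_n&0\\ \Theta&0\end{pmatrix},\qquad F=\begin{pmatrix}\rho I_n\\ \Theta\end{pmatrix}.$$
Then $\Gamma_k=I+\sigma^2(1-\rho^{2(k-1)})FF^\top$. Since $\rho^{2(\tau_0-1)}\le1/e$, we have $\tau\le\tau_0$ for every $\Theta$.

**Reduction to regression.** Let $\mathcal E=\|(\widehat A-A_*)\Gamma^{1/2}\|_2$. Define the estimator $\widetilde\Theta=\rho(\rho I-\widehat A_{22})^{-1}\widehat A_{21}$, or $\widetilde\Theta=0$ if the inverse does not exist.

Suppose $\mathcal E\le1/5$. Since $\Gamma\succeq I$, we have $\|\widehat A_{22}\|_2\le1/5$, so all singular values of $\rho I-\widehat A_{22}$ are at least $1/2$. The lower block of $(\widehat A-A_*)F$ equals $(\rho I-\widehat A_{22})(\widetilde\Theta-\Theta)$, and $\Gamma\succeq\sigma^2FF^\top$. So in all cases,
$$\mathcal E\ge\min\{1/5,\ \sigma\|\widetilde\Theta-\Theta\|_2/2\}.\tag{12}$$

**A weakly excited direction.** Let $a_t$ be the first $n$ coordinates of $x_t$, and let $V=\sum_{t=1}^Ta_ta_t^\top$. Taking the trace gives $\mathbb E\lambda_{\min}(V)\le T\sigma^2$.

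Next let $k=\lceil2T/n\rceil$. The orthogonal complement of $\{a_{jk}:1\le jk\le T\}$ has dimension at least $n/2$. For $t=jk+i$ with $0\le i<k$, the projection of $a_t$ on this complement has norm at most $\|a_t-\rho^ia_{jk}\|$, whose second moment is at most $nk$. Taking the trace of $V$ on the complement gives $\mathbb E\lambda_{\min}(V)\le2Tk$. By Markov's inequality, with probability at least $3/4$,
$$1+\lambda_{\min}(V)\le CT\min\{\sigma^2,T/d\}.\tag{13}$$

**The posterior.** Draw the entries of $\Theta$ independently from $\mathcal N(0,1)$. The sequence $(a_t)$ is independent of $\Theta$, and the remaining coordinates of $x_{t+1}$ equal $\Theta a_t$ plus independent standard Gaussian noise. Given the trajectory, the rows of $\Theta$ are therefore independent Gaussians with covariance $(I+V)^{-1}$.

Let $u$ be a unit eigenvector for $\lambda_{\min}(V)$. The posterior covariance of $\Theta u$ is $(1+\lambda_{\min}(V))^{-1}I_{d-n}$. Among balls of a given radius, a spherical Gaussian gives the most mass to the one centered at its mean. So, with conditional probability at least $3/4$,
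$$\|(\widetilde\Theta-\Theta)u\|\ge c\sqrt{\frac d{1+\lambda_{\min}(V)}}.$$
Together with (12) and (13), this gives
$$\mathcal E\ge c\min\big\{1,\ \max\{\sqrt{d/T},\ \sigma d/T\}\big\}$$
with probability at least $1/2$ under the prior. Hence the same holds for some fixed $\Theta$. ∎
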